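# THE OPTIMAL ACCURACY OF QUASICONVEX MINIMIZATION OVER A FIXED POINT SET UNDER COMPUTATIONAL INEXACTNESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a continuous quasiconvex functional satisfying a Hölder condition over the fixed point set of a firmly nonexpansive mapping, when subgradients, functional values and the mapping are computed with bounded errors. Let $R_T$ bound the error in the mapping, and let the initial distance to the minima be bounded. For each residual tolerance $\delta>2R_T$, we give a subgradient method that meets the tolerance and whose bound on the objective error is arbitrarily close to an explicit value. No deterministic method with finitely many evaluations can guarantee a smaller value, provided that the Hilbert space is infinite-dimensional, $\delta\ge 3R_T$, and the value is below the Hölder bound for the initial point. In this range, the subsequential estimates of Hishinuma and Iiduka are thus replaced by the exact trade-off between objective error and residual. A restarted version attains the same bounds asymptotically along its whole output sequence, with no boundedness assumption on the iterates.

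2020 *Mathematics Subject Classification.* 65K05; 90C26; 90C60; 47H09.

*Key words and phrases.* Quasiconvex optimization; firmly nonexpansive mapping; subgradient method; inexact algorithm; minimax accuracy.

## 1. Introduction

The subject of this paper is the accuracy with which a quasiconvex functional $f$ can be minimized over the fixed point set of a firmly nonexpansive mapping $T$ when the computation is inexact. Ratio objectives in fractional programming are the standard source of quasiconvex functionals. Fixed point sets describe many constraints whose metric projections are too expensive to compute.

We begin with the earlier work. Kiwiel [6] analyzed the projected subgradient method for quasiconvex functionals. Nedić and Bertsekas [9] studied persistent deterministic noise in convex subgradient methods. Hu, Yang and Sim [5] treated noise and $\epsilon$-subgradients in the quasiconvex case, and Hu, Li and Yu [4] obtained convergence rates. These methods project onto the constraint set. Hishinuma and Iiduka [2] replaced the projection with a Krasnosel'skiĭ–Mann step, and in [3] they studied the inexact iteration
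$$x_{k+1}=\alpha_kx_k+(1-\alpha_k)\bigl(T(x_k-v_k(g_k+r_k^f))+r_k^T\bigr).\tag{1.1}$$
Here $g_k$ is a unit $\epsilon_k$-subgradient, $\|r^f_k\|\le R_f$, $\limsup\|r_k^T\|=R_T$ and $\limsup\epsilon_k=\epsilon$.

Their main theorem [3, Theorem 3.5] assumes a Hölder condition of order $p$ with modulus $\mu$, bounded iterates, and $\alpha_k$ eventually bounded away from $0$ and $1$. It also assumes $v_k\to\bar v$, $\sum v_k=\infty$ and $\|r_k^T\|\le\bar cv_k$. It provides a subsequence whose limiting objective error is at most $\mu\eta_{\rm HI}^p+\epsilon$ and whose limiting residual $\|x-T(x)\|$ is at most $\delta_{\rm HI}$, where, for a constant $M$,
$$\begin{aligned}\eta_{\rm HI}&=(R_f+\bar c)M+\tfrac12\bar v(R_f+1)^2+R_T(R_f+1+\bar c/2),\\ \delta_{\rm HI}^2&=2\bar v(R_f+1)M+4\bar v^2(R_f+1)^2+R_T(R_T+M).\end{aligned}\tag{1.2}$$

More is known when there is no objective. With errors of size $R_T$ and a suitable number of steps, the Krasnosel'skiĭ–Mann estimate of Bravo, Cominetti and Pavez-Signé [1] gives a residual of order $\sqrt{R_T}$. Lee's estimate for the dual Halpern iteration [7] gives order $R_T\log(1/R_T)$. These results do not say how much a small residual costs in the objective value.

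Our main theorem determines this cost. Let $D$ bound the distance from the initial point to the set of minima, and write $[a]_+:=\max\{a,0\}$. For $\delta>2R_T$, put
$$t_\star:=\left[R_T\sqrt{1+\frac{D^2}{\delta(\delta-2R_T)}}+R_T-\delta\right]_+,\qquad \eta_\star:=\max_{0\le r\le\min\{R_f,1\}}\Bigl(rD+\sqrt{1-r^2}\,t_\star\Bigr).\tag{1.3}$$
Under the Hölder condition and the error bounds of Assumption 2.1, we prove the following.

(i) In any real Hilbert space, a finite algorithm returns a point with residual below $\delta$ and objective error at most $\mu\bar\eta^p+\epsilon$, for any prescribed $\bar\eta>\eta_\star$.

(ii) Suppose that the space is infinite-dimensional, $\delta\ge3R_T$, and either $\epsilon=0$ or $\mu\eta_\star^p+\epsilon<\mu D^p$. Then no deterministic method with finitely many evaluations guarantees both a residual below $\delta$ and an objective error below $\mu\eta_\star^p+\epsilon$.

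(iii) A restarted version attains the bounds $\delta$ and $\mu\eta_\star^p+\epsilon$ for the limits superior along its whole output sequence. Its only parameter is a threshold for the computed residual.

For $0<R_T\le D/2$, with $D$ the initial distance itself, both quantities in (1.2) are improved at once. The estimates (1.2) always satisfy $(\eta_{\rm HI}-R_fD)\delta_{\rm HI}^2\ge32R_TD^2$, whereas $(\eta_\star-R_fD)\delta\le\sqrt3R_TD$ for $\delta\ge3R_T$. A change of algorithm is necessary: for $0<R_T<D$, the residual of (1.1) can stay at $\sqrt{R_TD}$ for every choice of its parameters. Unlike (1.1), our algorithm reads inexact functional values, but only to select its output from the points it has generated.

The proofs use several classical ideas. Switching between objective steps and constraint steps is due to Polyak [11]. The inner iteration uses the Grünwald–Letnikov weights of fractional calculus [8]. Its analysis uses the positivity of monotone operators against certain convolutions, which is the idea behind the multipliers of Zames and Falb [12]. The lower bound hides a direction from the method, in the manner of Nemirovski and Yudin [10].

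Section 2 states the problem, the algorithm and the assumptions. Section 3 proves the upper and lower bounds and compares them with (1.2). Section 4 summarizes the results and their limits.

## 2. Mathematical Preliminaries

Let $H$ be a real Hilbert space with closed unit ball $\mathbf B$, unit sphere $\mathbf S$ and identity mapping $\mathrm{Id}$. A functional $f:H\to\mathbb R$ is *quasiconvex* if all of its slices $\mathrm{lev}_{<\ell}f:=\{x:f(x)<\ell\}$ are convex. A mapping $T:H\to H$ is *firmly nonexpansive* if $A:=\mathrm{Id}-T$ satisfies
$$\|A(x)-A(y)\|^2\le\langle A(x)-A(y),x-y\rangle\qquad(x,y\in H).\tag{2.1}$$
In particular, $A$ is then monotone and nonexpansive. The metric projection $P_C$ onto a nonempty closed convex set $C$ satisfies (2.1) in place of $A$. Our problem is to
$$\text{minimize } f(x)\text{ subject to }x\in\mathrm{Fix}(T):=\{x:T(x)=x\}.\tag{2.2}$$
Its set of minima is $X^\star$ and its minimum value is $f_\star$. Following [3, 5], for $\epsilon'\ge0$ we write
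$$\bar\partial^\star_{\epsilon'}f(y):=\{g\in H:\langle g,x-y\rangle\le0\text{ for all }x\in\mathrm{lev}_{<f(y)-\epsilon'}f\}.$$

The problem is accessed through two kinds of evaluation at a point $y$.

* A *$T$-evaluation* returns $T(y)+r^T$, or equivalently the *computed residual* $b=A(y)-r^T$.
* An *$f$-evaluation* returns a *level* $\ell=f(y)-\epsilon'$ and a vector $\tilde g=g+r^f$, where $\epsilon'\ge0$ and $g\in\bar\partial^\star_{\epsilon'}f(y)\cap\mathbf S$.

The errors may vary arbitrarily between evaluations, subject to (A4) below.

**Assumption 2.1.** A point $x_1\in H$ and constants $D,\mu,p>0$ and $R_f,R_T,\epsilon\ge0$ are given, and

(A1) $f$ is continuous and quasiconvex, and $T$ is firmly nonexpansive;

(A2) $X^\star\ne\emptyset$ and $\mathrm{dist}(x_1,X^\star)\le D$;

(A3) $f(x)-f_\star\le\mu\,\mathrm{dist}(x,X^\star)^p$ for all $x\in H$ (the Hölder condition of [3, 5]);

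(A4) every evaluation satisfies $\|r^f\|\le R_f$, $\|r^T\|\le R_T$ and $\epsilon'\le\epsilon$.

A *method* is a deterministic rule that knows $x_1$ and these constants and chooses its evaluation points adaptively anywhere in $H$. Whenever Assumption 2.1 holds, it must return a point after finitely many evaluations. No bound on their number is imposed.

Our algorithm has three parameters: a threshold $\beta>R_T$, a search radius $t\ge0$ and a step size $v$. Put
$$Q:=\sqrt{D^2+t^2},\qquad\gamma=\gamma(t):=\beta+t-\frac{R_T(R_T+Q)}{\beta}.$$
The parameters are *admissible* if $0<v\le\gamma/2$. Define
$$\rho:=\min\{R_f,D/Q\},\quad\bar\rho:=\sqrt{1-\rho^2},\quad\eta(t):=\rho D+\bar\rho t,\quad m:=\bar\rho D-\rho t.\tag{2.3}$$
Then $m\ge0$, and $m>0$ implies $\rho=R_f<1$. For admissible parameters, put
$$\theta:=\frac{\gamma}{96(\beta+t)}\in\Bigl(0,\frac1{96}\Bigr],\qquad h:=\frac{\theta}{D+t+\beta},\qquad K:=\Bigl\lfloor\frac{D^2}{v^2}\Bigr\rfloor+1.$$
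Let $N:=\lceil(\theta h\beta)^{-1/\theta}\rceil$ if $t>0$, and $N:=1$ if $t=0$. Finally, define
$$\kappa_0:=1,\qquad\kappa_n:=\prod_{i=1}^n\Bigl(1-\frac\theta i\Bigr),\qquad a_n:=\kappa_{n-1}-\kappa_n\qquad(n\ge1).$$
We use the convention $0/\|0\|:=0$.

**Algorithm 1** Switching quasiconvex subgradient method with a residual search

**Require:** $x_1$, $D$, $R_f$, $R_T$ and admissible $\beta,t,v$.

For $k=1,\dots,K$, perform Steps 1–4.

1. Set $d_1:=0$. For $j=1,\dots,N$, obtain the computed residual $b_j$ at $x_k+d_j$. If $\|b_j\|<\beta$, *accept* $y_k:=x_k+d_j$ and leave this inner loop. Otherwise, set
$$d_{j+1}:=\sum_{i=1}^ja_id_{j+1-i}-h\bigl(\|b_j\|d_j+tb_j\bigr).$$
2. If a point $y_k$ was accepted, obtain $(\ell_k,\tilde g_k)$ by an $f$-evaluation at $y_k$, and set
$$s_k:=\frac1D\Bigl(\rho(y_k-x_k)+m\frac{\tilde g_k}{\|\tilde g_k\|}\Bigr).$$
3. If no point was accepted, set
$$s_k:=\frac{\sum_{j=1}^N(\|b_j\|-R_Tt/Q)\,b_j}{\sum_{j=1}^N\|b_j\|^2}.$$
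4. Set $x_{k+1}:=x_k-vs_k$.

**Return** the first accepted point $\hat x$ of least level, if any point was accepted.

Three elementary propositions will be needed. The first is a form of [6, Lemma 6] and [5, Lemma 3.3].

**Proposition 2.2.** *Let Assumption 2.1 hold. Suppose that an $f$-evaluation at $y$ has level $\ell>f_\star+\mu r^p$ for some $r\ge0$. Then its underlying unit subgradient $g$ satisfies $\langle g,y-x^\star\rangle\ge r$ for every $x^\star\in X^\star$.*

*Proof.* By (A3), $f(x^\star+rg)\le f_\star+\mu r^p<\ell$. Hence $\langle g,x^\star+rg-y\rangle\le0$. □

**Proposition 2.3.** *We have $a_1=\theta$, $a_i>0$, and $\sum_{i>n}a_i=\kappa_n\le(n+1)^{-\theta}$ for $n\ge0$. For complex $|z|\le1$, we have $1-\sum_{i\ge1}a_iz^i=(1-z)^\theta$ with the principal branch.*

*Proof.* The sequence $\kappa_n$ is strictly decreasing, and $\kappa_n\le\exp(-\theta\sum_{i\le n}1/i)\le(n+1)^{-\theta}$. This proves the first assertions. For the last, multiply the binomial series $\sum_{n\ge0}\kappa_nz^n=(1-z)^{\theta-1}$ by $1-z$, and pass to $|z|=1$ by continuity. □

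**Proposition 2.4.** *Let $\delta>2R_T$ and $\beta:=\delta-R_T$.*

(a) *$\gamma(t)>0$ for $t>t_\star$. If $t_\star>0$, then $\gamma(t_\star)=0$.*

(b) *$t_\star=0$ if and only if $\delta\ge\delta_0:=R_T+\sqrt{R_T^2+R_TD}$.*

(c) *$\eta(t)$ is continuous in $(t,D,R_f)$, and $\eta(t_\star)=\eta_\star$.*

(d) *If $\delta\ge3R_T$ and $t_\star>0$, then $t_\star+\delta\le D$.*

*Proof.* As a function on $\mathbb R$, $\gamma$ has derivative at least $1-R_T/\beta>0$. It therefore has a unique zero $t_0$, and $t_0+\beta\ge0$. Squaring the equation $\beta^2-R_T^2+\beta t_0=R_T\sqrt{D^2+t_0^2}$ gives
$$(t_0+\beta)^2=R_T^2\Bigl(1+\frac{D^2}{\beta^2-R_T^2}\Bigr).$$
Since $\beta^2-R_T^2=\delta(\delta-2R_T)$, we get $t_\star=[t_0]_+$. This proves (a). It also proves (b), because $t_\star=0$ means $\gamma(0)\ge0$.

The concave function $r\mapsto rD+\sqrt{1-r^2}\,t$ attains its maximum on $[0,1]$ at $D/Q$. Together with (2.3), this gives (c).

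In (d), we have $R_T>0$ and $\beta\ge2R_T$. By (a),
$$2R_T(\beta+t_\star)\le\beta(\beta+t_\star)\le R_T(R_T+D+t_\star).$$
Thus $D\ge t_\star+2\beta-R_T\ge t_\star+\delta$. □

## 3. Convergence Analysis

We first establish the inequality on which the inner loop is based. For a sequence $w=(w_j)$ in $H$, write $\|w\|_2:=(\sum_j\|w_j\|^2)^{1/2}$.

**Lemma 3.1.** *Let $A$ satisfy (2.1), and let $0<\theta\le1/4$, $t\ge0$ and $x\in H$. Let $d_1,\dots,d_N\in t\mathbf B$ and $c_1,\dots,c_N\in H$ satisfy $d_1=0$, $\|c_N\|\le t/2$ and*
$$d_{j+1}=\sum_{i=1}^ja_id_{j+1-i}-c_j\qquad(1\le j<N).$$
*Put $w_j:=A(x+d_j)$ and $E:=2tN^{1/2-\theta}$. Then*
$$\sum_{j=1}^N\langle w_j,c_j\rangle\le E\|w\|_2+2\bigl(\theta\|w\|_2+\|c\|_2\bigr)\bigl(\|c\|_2+E\bigr).$$

*Proof.* Extend $d$ and $w$ by zero to elements of $\ell^2(\mathbb Z;H)$. Let $S$ be the shift $(Sd)_j=d_{j-1}$, and let $L:=I-\sum_{i\ge1}a_iS^i$. Then $(Ld)_j=0$ for $j\le1$, $(Ld)_{j+1}=-c_j$ for $1\le j<N$, and
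$$\|(Ld)_{N+1+n}\|\le t(\kappa_n-\kappa_{n+N})\qquad(n\ge0).$$
Proposition 2.3 gives
$$\sum_{n=0}^{N-1}\kappa_n^2\le2N^{1-2\theta},\qquad\sum_{n\ge N}(\kappa_n-\kappa_{n+N})^2\le\kappa_N\sum_{n=N}^{2N-1}\kappa_n\le N^{1-2\theta}.\tag{3.1}$$
Consequently,
$$\|Ld\|_2\le\|c\|_2+E.\tag{3.2}$$

The Fourier multiplier of $L$ is $\lambda(z)=(1-z)^\theta$ on $|z|=1$. There $\operatorname{Re}(1-z)\ge0$ and $|1-z|\le2$, so
$$|\operatorname{Im}\lambda(z)|\le\sin(\pi\theta/2)|\lambda(z)|\le2\theta|\lambda(z)|,\qquad|1-z|\le2|\lambda(z)|.$$
Apply Parseval's identity to each coordinate in an orthonormal basis of the span of $d_1,\dots,d_N$. This yields
$$\tfrac12\|(L-L^*)d\|_2\le2\theta\|Ld\|_2,\qquad\|(I-S)d\|_2\le2\|Ld\|_2.\tag{3.3}$$

For the symmetric part of $L$, expanding both sides verifies the identity
$$\langle w,(L+L^*)d\rangle=\sum_{1\le i<j\le N}a_{j-i}\langle w_j-w_i,d_j-d_i\rangle+\sum_{j=1}^N(\kappa_{j-1}+\kappa_{N-j})\langle w_j,d_j\rangle.$$
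The first sum is nonnegative because $A$ is monotone. By (3.1) and the Cauchy–Schwarz inequality, the second is at least $-2\sqrt2\,tN^{1/2-\theta}\|w\|_2$. Together with (3.3), this shows that
$$-\langle w,Ld\rangle\le\sqrt2\,tN^{1/2-\theta}\|w\|_2+2\theta\|w\|_2\|Ld\|_2.\tag{3.4}$$

Finally, the nonexpansivity of $A$ and (3.3) give
$$\begin{aligned}\sum_{j=1}^N\langle w_j,c_j\rangle&=-\langle w,Ld\rangle+\sum_{j=1}^{N-1}\langle w_j-w_{j+1},c_j\rangle+\langle w_N,c_N\rangle\\&\le-\langle w,Ld\rangle+2\|Ld\|_2\|c\|_2+\tfrac t2\|w\|_2.\end{aligned}$$
Substitute (3.4) and (3.2), and use $\sqrt2+1/2\le2$. □

In the next three lemmas, Assumption 2.1 holds and Algorithm 1 is run with admissible parameters. The set $X^\star$ is closed and convex, so we may fix $x^\star\in X^\star$ with $\|x_1-x^\star\|\le D$. We start with the iterations in which the residual search fails.

**Lemma 3.2.** *Suppose that $\|x_k-x^\star\|\le D$. Then every $d_j$ generated in iteration $k$ lies in $t\mathbf B$. If no point is accepted in this iteration, then*
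$$\|s_k\|\le1,\qquad\langle s_k,x_k-x^\star\rangle\ge\gamma/2.$$

*Proof.* Put $q:=x_k-x^\star$ and $w_j:=A(x_k+d_j)$. Suppose that $d_1,\dots,d_j\in t\mathbf B$. Since $A(x^\star)=0$, we have $\|b_j\|\le D+t+R_T$, and hence $h\|b_j\|\le\theta=a_1$. Therefore
$$\|d_{j+1}\|\le(a_1-h\|b_j\|)t+\sum_{i=2}^ja_it+ht\|b_j\|\le t.$$
The first assertion follows by induction.

Now assume that $\|b_j\|\ge\beta$ for all $j\le N$. Since $0\le R_Tt/Q<\|b_j\|$, we have $\|s_k\|\le1$. Put
$$u_j:=b_j/\|b_j\|,\qquad\Gamma_j:=\langle w_j,d_j+tu_j\rangle.$$
We claim that
$$\sum_{j=1}^N\|b_j\|\Gamma_j\le24\theta t\|b\|_2^2.\tag{3.5}$$
Both sides vanish if $t=0$. For $t>0$, let $c_j:=h\|b_j\|(d_j+tu_j)$. Then $\|c_N\|\le2\theta t\le t/2$, so Lemma 3.1 applies. The relations $R_T<\beta\le\|b_j\|$, $ht\le\theta$ and $N^{-\theta}\le\theta h\beta$ imply
$$\|w\|_2\le2\|b\|_2,\qquad\|c\|_2\le2ht\|b\|_2\le2\theta\|b\|_2,\qquad E\le2\theta ht\|b\|_2.$$
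Lemma 3.1 therefore gives
$$\sum_{j=1}^N\langle w_j,c_j\rangle\le4\theta ht\|b\|_2^2+2\cdot4\theta\|b\|_2\cdot\tfrac52ht\|b\|_2=24\theta ht\|b\|_2^2.$$
Dividing by $h$ proves (3.5).

Next, put $q_j:=q-tu_j$ and $W_j:=\|w_j-q_j/2\|$. By (2.1),
$$\|w_j\|^2\le\langle w_j,q+d_j\rangle=\langle w_j,q_j\rangle+\Gamma_j,$$
that is, $W_j^2\le\|q_j\|^2/4+\Gamma_j$. Since $2W_j\le2W_j^2/Q+Q/2$, we obtain
$$\Bigl\|b_j-\frac{q_j}2\Bigr\|^2\le(W_j+R_T)^2\le\Bigl(1+\frac{2R_T}Q\Bigr)\Bigl(\frac{\|q_j\|^2}4+\Gamma_j\Bigr)+\frac{R_TQ}2+R_T^2.$$
Cancel $\|q_j\|^2/4$ on both sides and use $\|q_j\|^2\le Q^2-2t\langle u_j,q\rangle$. The result is
$$\begin{aligned}\Bigl(\|b_j\|-\frac{R_Tt}Q\Bigr)\langle u_j,q\rangle&\ge\|b_j\|^2+t\|b_j\|-R_T(R_T+Q)-\Bigl(1+\frac{2R_T}Q\Bigr)\Gamma_j\\&\ge\gamma\|b_j\|-\Bigl(1+\frac{2R_T}Q\Bigr)\Gamma_j,\end{aligned}$$
where the last step uses $\|b_j\|\ge\beta$. Multiply by $\|b_j\|/\|b\|_2^2$ and sum over $j$. By (3.5) and $t\le Q$,
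$$\langle s_k,q\rangle\ge\gamma-24\theta(t+2R_T)\ge\gamma-48\theta(t+\beta)=\gamma/2.\qquad\square$$

The following lemma treats the iterations that accept a point whose level is too high.

**Lemma 3.3.** *Suppose that $\|x_k-x^\star\|\le D$, that $y_k$ is accepted, and that $\ell_k>f_\star+\mu(\eta(t)+v)^p$. Then*
$$\|s_k\|\le1,\qquad\langle s_k,x_k-x^\star\rangle\ge v.$$

*Proof.* Put $q:=x_k-x^\star$ and $\hat g:=\tilde g_k/\|\tilde g_k\|$. Let $g$ be the unit subgradient underlying $\tilde g_k$. Lemma 3.2 gives $\|y_k-x_k\|\le t$, so $\|s_k\|\le(\rho t+m)/D=\bar\rho\le1$. Proposition 2.2 gives
$$\langle g,y_k-x^\star\rangle\ge\eta(t)+v.\tag{3.6}$$
If $\rho=0$, then $R_f=0$, $s_k=g$ and $\eta(t)=t$, and the assertion follows from (3.6).

Let $\rho>0$. If $m>0$, then $\|\tilde g_k-g\|\le\rho<1$. In that case $\tilde g_k\neq0$ and
$$2\langle g,\tilde g_k\rangle\ge\|\tilde g_k\|^2+\bar\rho^2\ge2\bar\rho\|\tilde g_k\|.$$
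Thus $m\langle g,\hat g\rangle\ge m\bar\rho$, which is also true when $m=0$. Since $\rho q+Ds_k=\rho(y_k-x^\star)+m\hat g$, inequality (3.6) and definition (2.3) yield
$$\|\rho q+Ds_k\|\ge\langle g,\rho q+Ds_k\rangle\ge\rho(\eta(t)+v)+m\bar\rho=D+\rho v.$$
On the other hand,
$$\|\rho q+Ds_k\|^2\le\rho^2D^2+\bar\rho^2D^2+2\rho D\langle s_k,q\rangle=D^2+2\rho D\langle s_k,q\rangle.$$
Comparing the two estimates gives $\langle s_k,q\rangle\ge v$. □

These two lemmas give the guarantee for Algorithm 1.

**Lemma 3.4.** *Algorithm 1 makes at most $KN$ $T$-evaluations and $K$ $f$-evaluations. It accepts a point of level at most $f_\star+\mu(\eta(t)+v)^p$, and its output satisfies*
$$\|\hat x-T(\hat x)\|<\beta+R_T,\qquad f(\hat x)\le f_\star+\mu(\eta(t)+v)^p+\epsilon.$$

*Proof.* The counts are immediate. Suppose that no accepted point has such a level. Since $v\le\gamma/2$, Lemmas 3.2 and 3.3 show inductively that, for every $k\le K$, we have $\|x_k-x^\star\|\le D$ and
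$$\|x_{k+1}-x^\star\|^2\le\|x_k-x^\star\|^2-2v\langle s_k,x_k-x^\star\rangle+v^2\le\|x_k-x^\star\|^2-v^2.$$
This contradicts $Kv^2>D^2$. The bounds on $\hat x$ now follow from (A4), the acceptance test and the choice of a least level. □

We turn to the lower bound. Its proof constructs two problems that give a method the same answers.

**Lemma 3.5.** *Let $H$ be infinite-dimensional, let $\delta>2R_T$, and put $\Delta:=\mu\eta_\star^p+\epsilon$. Suppose that*

(a) *$t_\star=0$ or $t_\star+\delta\le D$, and*

(b) *$\epsilon=0$ or $\Delta<\mu D^p$.*

*Then, for every method, there are a problem and evaluations satisfying Assumption 2.1 for which the output $\hat x$ satisfies*
$$\|\hat x-T(\hat x)\|\ge\delta\qquad\text{or}\qquad f(\hat x)\ge f_\star+\Delta.$$
*This remains true if every $f$-evaluation also reveals the exact value of $f$.*

*Proof.* By translation, assume that $x_1=0$. Put $\beta:=\delta-R_T$ and $t:=t_\star$, and use the corresponding $Q,\rho,\bar\rho$. Then $\eta_\star=\rho D+\bar\rho t$ and $1-\bar\rho\le\rho\le R_f$. Fix $e\in\mathbf S$ and write $\xi(x):=\langle e,x\rangle$.

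In each of the two cases below, we first run the method on a problem $(f_0,T_0)$ with specified answers. The run is finite. Hence there is $u\in\mathbf S$ orthogonal to $e$, to all evaluation points and to the output $\hat x$. Write $\zeta(x):=\langle u,x\rangle$ and $x^\star:=Du$. We then construct a problem $(f_1,T_1)$ for which the same answers are valid on $u^\perp$, and for which $f_1=f_0$ on $u^\perp$. The method returns the same $\hat x$ for both problems.

(Case $t=0$). Here $\eta_\star=\rho D\le D$, so (b) gives $\Delta\le\mu D^p$. Let $T_0=T_1:=\mathrm{Id}$, evaluated exactly, and let $f_0\equiv\Delta$. At $y$, return the level $\mu\eta_\star^p$ and the vector $\bar\rho\sigma e$, where $\sigma:=1$ if $\xi(y)\ge0$ and $\sigma:=-1$ otherwise. The relevant slice of $f_0$ is empty, so this answer is valid with $g=\sigma e$. Conditions (A1)–(A3) are immediate.

Define $f_1:=\max\{\phi,\psi\}$, where
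$$\phi(x):=\mu\min\bigl\{\eta_\star,[\bar\rho|\xi(x)|+\rho(D-\zeta(x))]_+\bigr\}^p,\qquad\psi(x):=\min\bigl\{\Delta,\mu[D-\zeta(x)]_+^p\bigr\}.$$
The two expressions in square brackets are convex and $1$-Lipschitz. Thus $f_1$ is continuous and quasiconvex, and $f_1(x)\le\mu\|x-z\|^p$ whenever $f_1(z)=0$. Since $f_1\ge0=f_1(x^\star)$, conditions (A1)–(A3) hold with $f_\star=0$.

For $y\perp u$, we have $f_1(y)=\Delta$. Put $g:=\bar\rho\sigma e-\rho u\in\mathbf S$. If $f_1(x)<\mu\eta_\star^p$, then
$$\langle g,x-x^\star\rangle\le\bar\rho|\xi(x)|+\rho(D-\zeta(x))<\eta_\star\le\langle g,y-x^\star\rangle.$$
Hence $g\in\bar\partial_\epsilon^\star f_1(y)$, and the answer at $y$ is valid with $r^f=\rho u$. Finally, $f_1(\hat x)=\Delta$, as required.

(Case $t>0$). Now $R_T>0$, $\bar\rho>0$ and $\eta_\star>0$. Proposition 2.4(a) gives
$$\beta^2+\beta t=R_T^2+R_TQ.\tag{3.7}$$
For real $s$, put
$$\chi(s):=\min\{\delta,[s-t]_+\},\qquad F(s):=\mu\min\{\eta_\star,[\bar\rho s+\rho D]_+\}^p.$$
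Let $\Psi:=0$ if $\epsilon=0$, and let $\Psi(s):=\min\{1,[s]_+/t\}(F(s)+\epsilon)$ otherwise. The functions $F$ and $\Psi$ are continuous and nondecreasing. Their maximum lies between $F$ and $F+\epsilon$, and takes its largest value $\Delta$ at every $s\ge t$.

*The first problem.* Define
$$f_0(x):=\max\{F(\xi(x)),\Psi(\xi(x))\},\qquad A_0(x):=(\chi(\xi(x))-\delta)e,\qquad T_0:=\mathrm{Id}-A_0.$$
Since $\chi$ is nondecreasing and $1$-Lipschitz, $A_0$ satisfies (2.1). We have $\mathrm{Fix}(T_0)=\{x:\xi(x)\ge t+\delta\}$, and $f_0$ equals its largest value on this set. Therefore (A1)–(A3) hold, with (A2) following from (a). At $y$, return
$$b=(\chi(\xi(y))-\beta)e,\qquad\ell=F(\xi(y)),\qquad\tilde g=\bar\rho e.\tag{3.8}$$
Then $\|b-A_0(y)\|=R_T$ and $0\le f_0(y)-\ell\le\epsilon$. Also, $f_0(x)<\ell$ implies $\xi(x)<\xi(y)$. Thus the answers are valid with $g=e$.

*The second mapping.* Put $n:=te-Du$, so that $\|n\|=Q$. By (3.7), $\|n/2+\beta e\|=Q/2+R_T$. Hence the point
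$$w:=\frac{-Q\beta e+R_Tn}{Q+2R_T}$$
of the segment from $-\beta e$ to $n/2$ satisfies
$$\|w+\beta e\|=R_T,\qquad\|w-n/2\|=Q/2.$$
The second equality says that $\langle w,w-n\rangle=0$. We also have $-\delta<\xi(w)<0$ and $\zeta(w)<0$. Define
$$C:=\mathrm{conv}\{0,w,w+\delta e\},\qquad A_1(x):=P_C(x-te+w),\qquad T_1:=\mathrm{Id}-A_1.$$
The mapping $T_1$ is firmly nonexpansive. The triangle $C$ lies in the span of $e$ and $u$. On $C$, the coordinate $\xi$ is smallest at $w$ and largest at $w+\delta e$. It follows that
$$A_1(y)=w+\chi(\xi(y))e\qquad(y\perp u).$$
The residual in (3.8) therefore has error $\|w+\beta e\|=R_T$ for $T_1$ as well.

A point $z$ is fixed by $T_1$ exactly when $z-te+w$ has nonpositive inner product with both $w$ and $w+\delta e$. For $z=x^\star$, these products are $0$ and $\delta(\xi(w)-t)<0$. Thus
$$x^\star\in\mathrm{Fix}(T_1),\qquad\langle w,z-x^\star\rangle\le0\quad(z\in\mathrm{Fix}(T_1)).\tag{3.9}$$

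*The second functional.* Put $g:=\bar\rho e-\rho u\in\mathbf S$, and choose $\Lambda\ge\rho/\bar\rho$. If $\epsilon>0$, use (b) to take $\Lambda$ so large that $\mu(\Lambda D/\sqrt{1+\Lambda^2})^p\ge\Delta$. Define $f_1:=\max\{\phi,\psi\}$, where
$$\phi(x):=\mu\min\{\eta_\star,[\langle g,x-x^\star\rangle]_+\}^p,\qquad\psi(x):=\Psi(\xi(x)-\Lambda\zeta(x)).$$
This functional is continuous, quasiconvex and nonnegative, and it vanishes at $x^\star$. Hence (A1) and (A2) hold with $f_\star=0$.

To check (A3), let $z\in X^\star$ and $z':=z-x^\star$. Since $\phi(z)=0$, we have $\langle g,z'\rangle\le0$. This gives $\phi(x)\le\mu\|x-z\|^p$ for all $x$, and also $\bar\rho\xi(z')\le\rho\zeta(z')$. If $\zeta(z')<0$, then $\xi(z')\le0$ and $\langle w,z'\rangle>0$, contrary to (3.9). Therefore $\zeta(z')\ge0$ and $\xi(z')\le\Lambda\zeta(z')$, that is,
$$\xi(z)-\Lambda\zeta(z)\le-\Lambda D.$$
If $\psi(x)>0$, then $\epsilon>0$ and $\xi(x)-\Lambda\zeta(x)>0$. In that case $\|x-z\|\ge\Lambda D/\sqrt{1+\Lambda^2}$, so $\psi(x)\le\Delta\le\mu\|x-z\|^p$. This proves (A3).

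For $y\perp u$, we have $\phi(y)=F(\xi(y))=\ell$ and $f_1(y)=f_0(y)$. If $f_1(x)<\ell$, then $\phi(x)<\phi(y)$, and hence $\langle g,x-y\rangle<0$. The answers (3.8) are therefore valid for $f_1$, with $r^f=\rho u$.

It remains to examine the output. If $\xi(\hat x)\le t$, then $\|\hat x-T_0(\hat x)\|=\delta$. If $\xi(\hat x)>t$, then $f_1(\hat x)=\Delta$. In either event, one of the two problems has the required property. □

We can now state the main theorem.

**Theorem 3.6.** *Let $\delta>2R_T$, and let $\eta_\star$ be given by (1.3).*

(i) *For every $\bar\eta>\eta_\star$, there are admissible parameters, depending only on $D,R_f,R_T,\delta,\bar\eta$, such that under Assumption 2.1 Algorithm 1 returns a point $\hat x$ with*
$$\|\hat x-T(\hat x)\|<\delta,\qquad f(\hat x)\le f_\star+\mu\bar\eta^p+\epsilon.$$

(ii) *Suppose also that $H$ is infinite-dimensional, that $\delta\ge3R_T$, and that $\epsilon=0$ or $\mu\eta_\star^p+\epsilon<\mu D^p$. Among all deterministic, finitely terminating methods that guarantee $\|\hat x-T(\hat x)\|<\delta$ under Assumption 2.1, the infimum of the worst-case value of $f(\hat x)-f_\star$ is exactly*
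$$\mu\eta_\star^p+\epsilon.$$

*Proof.* Put $\beta:=\delta-R_T$. By Proposition 2.4(a) and (c), there is $t>t_\star$ with $\gamma(t)>0$ and $\eta(t)<\bar\eta$. Take $v:=\min\{\gamma(t)/2,\bar\eta-\eta(t)\}$. Lemma 3.4 proves (i), and with it the upper bound in (ii). The lower bound follows from Lemma 3.5, whose hypothesis (a) holds by Proposition 2.4(d). □

The theorem in [3] is asymptotic and allows the bounds $R_T$ and $\epsilon$ to hold only in the limit. To cover that setting, we restart Algorithm 1.

Fix $\beta>0$. Enumerate all rational tuples $(D',R_f',R_T',t,v)$ with $D'>0$, $R_f'\ge0$ and $0\le R_T'<\beta$ for which $\beta,t,v$ are admissible relative to $D',R_f',R_T'$. In *stage* $n$, run Algorithm 1 from $x_1$ with each of the first $n$ tuples. Every run is finite, whether or not its constants are correct. Let $z_n$ be an accepted point of least level in stage $n$, or $x_1$ if there is none. This procedure depends only on $x_1$ and $\beta$.

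**Corollary 3.7.** *Let (A1)–(A3) hold, and suppose that the errors of the successive evaluations satisfy*
$$\limsup\|r^f\|\le R_f,\qquad\limsup\|r^T\|\le R_T<\beta,\qquad\limsup\epsilon'\le\epsilon.$$
*Put $\delta:=\beta+R_T$. Then*
$$\limsup_{n\to\infty}\|z_n-T(z_n)\|\le\delta,\qquad\limsup_{n\to\infty}f(z_n)\le f_\star+\mu\eta_\star^p+\epsilon.$$

*Proof.* Fix $\bar\eta>\eta_\star$. By Proposition 2.4 and continuity, some tuple in the enumeration has $D'>D$, $R_f'>R_f$, $R_T'>R_T$ and $\eta(t)+v\le\bar\eta$, where $\eta(t)$ is computed from the primed constants. For all large $n$, this tuple is used in stage $n$, and the errors in that stage are bounded by $R_f'$, $R_T'$ and $\epsilon+1$.

By Lemma 3.4, $z_n$ is then an accepted point of level at most $f_\star+\mu\bar\eta^p$. The hypotheses on the errors give
$$\|z_n-T(z_n)\|\le\beta+R_T+o(1),\qquad f(z_n)\le f_\star+\mu\bar\eta^p+\epsilon+o(1).$$
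Let $n\to\infty$ and then $\bar\eta\downarrow\eta_\star$. □

The levels do not affect which points are generated. If they are unavailable, the list of all accepted points still contains a tail of $\{z_n\}$ as a subsequence. This gives a subsequential statement of the same form as [3, Theorem 3.5], with the bounds of Corollary 3.7 and with only the kinds of information used by (1.1).

**Remark 3.8** (Comparison with (1.2)). Let $D=\mathrm{dist}(x_1,X^\star)>0$. The constant constructed in the proof of [3, Theorem 3.5] satisfies $M\ge4D$, and the hypotheses there imply $\bar c\bar v\ge R_T$. Hence
$$\eta_{\rm HI}\ge4(R_f+\bar c)D,\qquad\delta_{\rm HI}^2\ge8\bar vD+R_T^2+4R_TD,\qquad(\eta_{\rm HI}-R_fD)\,\delta_{\rm HI}^2\ge32R_TD^2.$$
In contrast, (1.3) gives $t_\star\le R_TD/\sqrt{\delta(\delta-2R_T)}$, and so
$$\eta_\star\le R_fD+\sqrt3\,R_TD/\delta\qquad(\delta\ge3R_T).$$
For $\delta\ge\delta_0$, Proposition 2.4(b) gives $\eta_\star=\min\{R_f,1\}D$. In that range, the error in $T$ contributes nothing to the objective bound. If $0<R_T\le D/2$, then
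$$\delta_0^2\le R_T^2+(\tfrac32+\sqrt3)R_TD<\delta_{\rm HI}^2,\qquad R_fD<\eta_{\rm HI}.$$
Thus both bounds in (1.2) are strictly improved at once, whatever parameters are used in (1.1).

**Remark 3.9** (Cost). For $\delta>\delta_0$, one may take $t=0$. Each iteration then makes a single $T$-evaluation, and the total is $\lfloor D^2/v^2\rfloor+1$. This case already gives the simultaneous improvement in Remark 3.8. For $t>0$,
$$N=\left\lceil\Bigl(\frac{D+t+\beta}{\theta^2\beta}\Bigr)^{1/\theta}\right\rceil.$$
This is independent of the dimension. It is polynomial in $(D+t)/\beta$ when the relative margin $\gamma/(\beta+t)$ is fixed, but the exponent is large and grows as that margin shrinks. We make no claim that this count is practical or optimal.

Our last result shows that a finer analysis of (1.1) could not yield Theorem 3.6(i).

**Proposition 3.10.** *Let $\dim H\ge3$ and $0<R_T<D$. There is a problem satisfying (A1)–(A3) with the following property. For all $\{v_k\}\subset(0,\infty)$ and $\{\alpha_k\}\subset(0,1]$, there are exact subgradients and errors $\|r_k^T\|\le R_T$ for which (1.1) generates a bounded sequence with $\|x_k-T(x_k)\|=\sqrt{R_TD}$ for all $k$.*

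*Proof.* Write $H=\mathbb R^2\times H'$ and $x=(x',x'')$. Let $U$ be the rotation of $\mathbb R^2$ by the acute angle $\omega$ with $\sin^2\omega=R_T/D$. Put
$$T(x):=((\cos\omega)Ux',0),\qquad f(x):=\mu\|x''\|^p.$$
The linear mapping $T$ satisfies $\langle T(x),x\rangle=\|T(x)\|^2$, so it is firmly nonexpansive. Its only fixed point is $0$. Take $x_1=(x_1',0)$ with $\|x_1'\|=D$. Then (A1)–(A3) hold.

Suppose that $x_k=(x_k',0)$ and $\|x_k'\|=D$. Any unit vector of $\{0\}\times H'$ is an exact subgradient at $x_k$. With this choice, the error-free update is
$$z:=\alpha_kx_k+(1-\alpha_k)T(x_k)\in\mathbb R^2\times\{0\},$$
and
$$D\ge\|z\|\ge\langle z,x_k\rangle/D=D-(1-\alpha_k)R_T.$$
Hence an error $r_k^T$ parallel to $z$, of norm at most $R_T$, makes $\|x_{k+1}\|=D$. By induction, $\|x_k-T(x_k)\|=D\sin\omega=\sqrt{R_TD}$ for every $k$. □

## 4. Conclusion

We have shown that, under a Hölder condition and bounded errors, any residual tolerance $\delta>2R_T$ can be met with an objective error bound arbitrarily close to $\mu\eta_\star^p+\epsilon$. This value is the exact minimax error of deterministic, finitely terminating methods in infinite dimensions, provided that $\delta\ge3R_T$ and either $\epsilon=0$ or the value is below $\mu D^p$. Restarting gives the same upper bounds asymptotically along a whole sequence, with no boundedness assumption on the iterates and no condition of the form $\|r_k^T\|\le\bar cv_k$. We have not determined the minimax error for all $\delta<3R_T$ or for randomized methods, nor the least number of evaluations needed to approach it.
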